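# Sorting neurons in isolation: strong linear mode connectivity of deep networks at linear width

Claude

*Autonomous unpublished manuscript*

## Abstract

Entezari et al. [10] conjectured that independently trained networks lie in a single basin once their neurons are suitably permuted. The strong form of this conjecture, isolated by Sharma et al. [17], asks for one permutation per network that connects it to all of the others at once. Existing proofs of connectivity treat two networks and match neurons whose weights are close. For Gaussian weights this takes width exponential in the input dimension $d$, and the known bound for deep networks is a tower of exponentials.

In this paper, we prove strong linear connectivity for deep ReLU networks that are trained for bounded time and whose feature learning strength $\gamma$ is below a small constant. We give a rule by which each network reorders a small fraction of its last hidden layer, without seeing any other network. Afterwards, averaging the weights of any fixed number of networks agrees with averaging their outputs, up to a prescribed error on every input. Width $m=O(\gamma^{-2}d\log(1/\gamma))$ suffices, and the conclusion holds simultaneously for $\exp(\Omega(\gamma^2m))$ independent runs. The rule does not align neurons. Building on the sign randomization of Nichani, Bai and Lee [15], it cancels the low-order effects of a reordering and uses the first surviving interaction between the networks to fill in the barrier.

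## 1 Introduction

Averaging the weights of several trained networks is an attractive substitute for ensembling, since the result is a single network. It works well for models fine-tuned from a common checkpoint [19]. For independently initialized models it usually fails, because the loss rises along the segment between them. The height of this rise is called the *barrier*, and networks with a small barrier are said to be *linearly mode connected* [12].

Permuting the neurons of a layer leaves a network's function unchanged, but it does change the segment to another network. Entezari et al. [10] conjectured that most SGD solutions of a wide architecture can be permuted so that no two of them have a barrier. They proved a two-network statement for one hidden layer at initialization, and left trained networks open, even in the lazy regime. Sharma et al. [17] distinguished two readings of the conjecture. *Weak* linear connectivity allows a different permutation for each pair of networks. *Strong* linear connectivity allows only one permutation for each network. They observed that earlier evidence concerned the weak form, and conjectured that the strong form holds at sufficient width.

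The natural approach to the strong form is to align every network with a common reference. However, among polynomially many Gaussian vectors in high dimension, all pairs are nearly orthogonal. At such widths, networks that stay near their initializations have no similar neurons to match. This raises the following question:

> **Q: Can each network order its own neurons, in isolation, so that averages of independently trained networks have no barrier? Can it do so at widths where alignment is impossible?**

### 1.1 Motivation

**Moves that vanish at low order.** Our starting point is an idea of Nichani, Bai and Lee [15], which builds on [4]. They multiply each neuron's displacement by a random sign. This nearly erases the displacement from the first-order Taylor term of the network and leaves the second-order term intact. The two terms can then fit different parts of a target function.

We seek the same division of labor. Training determines what each network computes. A permutation has no effect on this, but it acts on an average of networks through interactions between their neurons. We will use these interactions to fit the difference between the ensemble and the weight average.

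**Predicting the barrier.** A network cannot repair a barrier that it cannot predict. To first order, however, the average depends additively on the training displacements, and each network sees the initializations of the others as Gaussian noise. This suggests our first goal.

> **Goal #1: Each network predicts its own share of the barrier.**

**Repairing the barrier.** Consider two networks and two positions in a layer, labelled by a sign $e=\pm1$. By a slightly biased swap, network $k$ can give the neuron at position $e$ the density $1+\eta e\psi^k$ relative to its original law, where $\psi^k$ is a centered score. If $\Psi$ is the output of an averaged neuron, then the two positions have expected total output

$$\sum_{e=\pm1}\mathbb E\big[\Psi\,(1+\eta e\psi^1)(1+\eta e\psi^2)\big]=2\,\mathbb E[\Psi]+2\eta^2\,\mathbb E[\Psi\psi^1\psi^2].$$

The signs remove the linear term and retain the quadratic one. If one network sorts by incoming weights while the other sorts by output weights, this term adds a chosen function to the average. For three or more networks we will need interactions of higher order.

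> **Goal #2: Cancel all interactions below a chosen order, and use the surviving one to fit the predicted share.**

### 1.2 Our Contributions

Our main result, Theorem 1, gives a single ordering rule that every network applies by itself. After it is applied, weight averaging agrees with ensembling on the entire convex hull of any fixed number of networks. The networks may be trained by different algorithms on different tasks. For fixed accuracy and a sufficiently small fixed $\gamma$, the required width is $O(d)$ for all inputs on the sphere, or $O(\log n)$ for $n$ given inputs. Corollary 1 deduces strong linear connectivity for exponentially many independent SGD runs.

Section 2 describes the setting, and Section 3 states the results and their limits. Section 4 divides the proof into four steps: coupling with a kernel, compressing a trained network, expanding the barrier in polynomials, and sorting. Complete proofs are in the appendices.

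### 1.3 Related Work

For one hidden layer at initialization, [10] bounds the interpolation error by $\tilde O(m^{-1/(2d+4)})$. The closest theoretical work is that of Ferbach et al. [11], who use optimal transport to connect two mean-field networks with one hidden layer. They also treat deep networks with independent neuron weights. For Gaussian weights, their sufficient widths satisfy a recursion of the form $m_l\approx\varepsilon^{-m_{l-1}}$ with $m_0=d$, and they prove a corresponding lower bound on the error of weight matching. Zhan et al. [21] avoid the curse of dimensionality for pairs of two-layer networks in a teacher-student model. Our result covers trained deep networks, any tasks, and many networks at once.

On the empirical side, [1] finds permutations for pairs of networks, and [9, 17] study three or more. These methods compare networks with one another or with a reference. Jordan et al. [14] identify the shrinkage of activations under averaging, and correct it by rescaling. Cai et al. [6] use weight permutations for function approximation, but their permutations change the network's function.

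The sign cancellation comes from [4, 15], and [4] also discusses isolating Taylor terms of higher order. Our coupling lemmas adapt the Gaussian conditioning argument of [3] and the perturbation argument of [2]. The compression step uses the perceptron potential [16].

## 2 Preliminaries

### 2.1 Problem Setup

Inputs lie in a nonempty closed subset $\mathcal X$ of the unit sphere of $\mathbb R^d$. Put $D=\min(d,1+\log|\mathcal X|)$, so that $D=d$ if $\mathcal X$ is infinite.

Let $\sigma$ be the ReLU. A network with $L\ge2$ hidden layers of width $m$ has parameters $\theta=(W^1,\dots,W^L,\mathbf a)$ and computes

$$h^0=x,\qquad h^l=\sqrt{2/m}\;\sigma(W^lh^{l-1}),\qquad F(x;\theta)=\langle\mathbf a,h^L\rangle,\qquad f(x;\theta)=\frac{F(x;\theta)}{\gamma\sqrt m}.$$

The parameter $\gamma$ is the feature learning strength [5, 7]. Keeping it fixed as $m$ grows gives the maximal update scaling [20], and $\gamma\to0$ gives lazy training.

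**Definition 1.** A *run* is a random pair $(\theta_0,\theta)$ in which $\theta_0$ has i.i.d. $\mathcal N(0,1)$ entries. Its outcome is *$R$-bounded* if $\|\theta-\theta_0\|\le R\gamma\sqrt m$, where $\|\cdot\|$ is the Euclidean norm of all parameters.

Our main example is SGD with the learning rate belonging to this scaling:

$$\theta\leftarrow\theta-\delta_j\gamma^2m\cdot\frac1{|B_j|}\sum_{(x,y)\in B_j}\nabla_\theta\,\ell(y,f(x;\theta)).\tag{1}$$

Here $\delta_j\ge0$, the batches $B_j$ have inputs in $\mathcal X$, and $\ell(y,\cdot)$ is convex and 1-Lipschitz. We call $\sum_j\delta_j$ the training time. Datasets are regarded as fixed, so independent runs may share their data. Gradients are computed by backpropagation with $\sigma'(0)=0$.

**Notation.** We write $\Delta_K$ for the probability simplex in $\mathbb R^K$. For $\lambda\in\Delta_K$, put

$$\nu=\|\lambda\|_2,\qquad t=\lambda/\nu,\qquad\text{so that}\quad \nu\le1,\quad\|t\|_2=1,\quad\nu\sum_kt_k=1.$$

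Constants $C$, and those hidden in $O(\cdot)$, depend only on $L,K,R$ and the target accuracy $\varepsilon$. We write $o(1)$ for a quantity that tends to zero with $\gamma$, uniformly in $m,d$ and $\mathcal X$.

### 2.2 Kernels of Correlated Networks

For standard Gaussians $\zeta,\zeta'$ of correlation $s$, let $\kappa_1(s)=2\mathbb E[\sigma(\zeta)\sigma(\zeta')]$ and $\kappa_0(s)=2\mathbb P(\zeta>0,\zeta'>0)$. For a weight correlation $\rho\in[0,1]$ and an input correlation $s\in[-1,1]$, define functions of $(\rho,s)$ by

$$H_0=s,\qquad H_l=\kappa_1(\rho H_{l-1}),\qquad \Theta=H_L+\sum_{l=1}^LH_{l-1}\prod_{j=l}^L\rho\,\kappa_0(\rho H_{j-1}).$$

These functions are continuous, with $H_l(1,1)=1$ and $\Theta(1,1)=L+1$. At $\rho=1$, $\Theta$ is the usual neural tangent kernel.

## 3 Main Theorem

**Definition 2.** An *ordering rule* is a measurable map from the outcome of one run, together with private random numbers, to a permutation of $[m]$. We write $\tilde\theta$ for the result of applying this permutation to the rows of $W^L$ and the entries of $\mathbf a$ in $\theta$.

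An ordering rule receives no information about other runs, and $f(\cdot;\tilde\theta)=f(\cdot;\theta)$.

**Theorem 1.** *Fix $L,K\ge2$, $R>0$ and $\varepsilon\in(0,1)$. There are constants $\gamma_0,c_0,C_0>0$, depending only on these parameters, such that whenever*

$$\gamma\le\gamma_0\qquad\text{and}\qquad m\ge C_0\,\gamma^{-2}D\log(1/\gamma),$$

*there is an ordering rule with the following property. Apply it separately to any $K$ independent runs. With probability at least $1-\exp(-c_0\gamma^2m)$, if all $K$ runs are $R$-bounded, then*

$$\sup_{\lambda\in\Delta_K}\ \sup_{x\in\mathcal X}\ \Big|f\Big(x;\sum_k\lambda_k\tilde\theta_k\Big)-\sum_k\lambda_kf(x;\theta_k)\Big|\le\varepsilon.\tag{2}$$

*The rule moves at most $4^L\lceil\sqrt\gamma\,m\rceil$ neurons.*

**Corollary 1 (Strong linear connectivity).** *Fix $L,K,\varepsilon$ and a bound $S$ on the training time. There are constants $\gamma_0,c_1,C_0>0$ such that the following holds for $\gamma$ and $m$ as above. Take $N$ independent runs of (1), where $K\le N\le\exp(c_1\gamma^2m)$, and apply the rule once to each. With probability at least $1-\exp(-c_1\gamma^2m)$,*

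$$\mathcal L\Big(\sum_{k=1}^N\lambda_k\tilde\theta_k\Big)\le\sum_{k=1}^N\lambda_k\mathcal L(\theta_k)+\varepsilon$$

*for every $\lambda\in\Delta_N$ with at most $K$ nonzero entries, and every risk $\mathcal L(\theta)=\mathbb E\,\ell(y,f(x;\theta))$ with inputs in $\mathcal X$.*

For $K=2$, this is strong linear connectivity modulo permutation, as defined in [17], on the set of all $N$ networks. It applies to both training and test loss.

**Remark 1.** At $\gamma=\gamma_0$, the width is $O(D)$ and $N$ can be $e^{\Omega(m)}$. The theorem also covers $\gamma=m^{\beta-1/2}$ for every $0<\beta<1/2$, at width polynomial in $D$. Some reordering is necessary. By Lemmas 1 and 2 below, the plain uniform average has output at most $K^{-L/2}(R\sqrt{L+2}+1)$ in absolute value at a fixed input, with high probability. This tends to zero with $K$, whatever the networks have learned.

**Remark 2.** The rule uses the run's own initialization. For a given training procedure, it can instead draw $\theta_0$ from its conditional law given $\theta$. This preserves the law of the run, so the rule can be made a randomized function of the final weights alone.

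**Remark 3.** The threshold $\gamma_0$ depends on $\varepsilon$ and $R$, so strong feature learning is not covered. Neither is the scale $\gamma=m^{-1/2}$, at which the initial output has order one. We prove connectivity for exponentially many independent runs, and do not claim it for every pair in a set of large probability. We also do not claim that the constants are polynomial in $1/\varepsilon$, or that the rule is efficiently computable.

## 4 Proof Sketch

Throughout, $\gamma_0$ is sufficiently small and $C_0$ is sufficiently large. Set

$$\varepsilon_1=\varepsilon/12,\qquad\Lambda=\varepsilon_1^2\gamma^2m.$$

We first work on a finite grid. If $D=d$, let $\mathcal X_0\subseteq\mathcal X$ be a $\gamma^2$-net of size at most $(3/\gamma^2)^d$. Otherwise let $\mathcal X_0=\mathcal X$. A *grid point* is a pair $(\lambda,x)$ with $x\in\mathcal X_0$ and with every $\lambda_k$ a multiple of $1/\lceil\gamma^{-2}\rceil$. Let $\mathcal T$ be the set of values taken by the $t_k$ at grid points, and put $\mathcal P=\mathcal T\times\mathcal X_0$. Both the grid and $\mathcal P$ have size at most $\gamma^{-CD}$.

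Call an event *likely* if it fails with probability at most $\gamma^{-CD}e^{-\Lambda/8}$. An intersection of $\gamma^{-CD}$ likely events is again likely, with a larger constant.

### 4.1 Coupling

The normalized average $\bar\theta_0=\sum_kt_k\theta_{k,0}$ of the initializations is standard Gaussian, and it has correlation $t_k$ with $\theta_{k,0}$. We therefore need kernel estimates for correlated networks.

**Lemma 1.** *Let $\theta,\theta''$ be independent standard Gaussian parameters and let $\theta'=\rho\theta+\sqrt{1-\rho^2}\,\theta''$. Fix unit vectors $x,x'$ and put $s=\langle x,x'\rangle$. With probability at least $1-Ce^{-\Lambda}$, for $1\le l\le L$,*

$$\langle h^l(x;\theta),h^l(x';\theta')\rangle=H_l(\rho,s)+O(\sqrt\gamma),\qquad\sqrt{\pi/m}\,\langle\mathbf 1,h^l(x;\theta)\rangle=1+O(\sqrt\gamma),\tag{3}$$

$$\langle\nabla F(x;\theta),\nabla F(x';\theta')\rangle=\Theta(\rho,s)+O(\sqrt\gamma).\tag{4}$$

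**Lemma 2.** *Fix a unit vector $x$ and let $\theta$ be standard Gaussian. With probability at least $1-Ce^{-\Lambda}$, we have $|f(x;\theta)|\le3\varepsilon_1$ and, for all $\|v\|\le\sqrt KR$ and all $l$,*

$$\|h^l(x;\theta+\gamma\sqrt m\,v)-h^l(x;\theta)\|=O(\gamma),$$

$$f(x;\theta+\gamma\sqrt m\,v)=f(x;\theta)+\langle\nabla F(x;\theta),v\rangle+O(\gamma^{1/5}).$$

Both lemmas are proved in Appendix B.

### 4.2 Compression

Let $T=\lceil(L+2)R^2/\varepsilon_1^2\rceil$. A *sketch* is a list $(c_i,\rho_i,x_i)_{i\le T}$ with $c_i\in\{0,\pm\varepsilon_1/(L+2)\}$ and $(\rho_i,x_i)\in\mathcal P$. It defines the function

$$G(\rho,x)=\sum_{i=1}^Tc_i\,\Theta(\rho\rho_i,\langle x,x_i\rangle).$$

There are at most $\gamma^{-CD}$ sketches. The next lemma, proved in Appendix C, achieves Goal #1.

**Lemma 3.** *There is a measurable assignment of a sketch to the outcome of a single run such that the following is likely. If all $K$ runs are $R$-bounded, then their functions $G_k$ satisfy, at every grid point,*

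$$\Big|f\Big(x;\sum_k\lambda_k\theta_k\Big)-\nu^{L+1}\sum_kt_kG_k(t_k,x)\Big|\le5\varepsilon_1+o(1).$$

At the vertices of the simplex, this says that $f(x;\theta_k)$ is close to $G_k(1,x)$. Since $\lambda_k=\nu^{L+1}t_k(\sum_jt_j)^L$, it follows that

$$\Big|\sum_k\lambda_kf(x;\theta_k)-f\Big(x;\sum_k\lambda_k\theta_k\Big)-\nu^{L+1}\mathcal B(t,x)\Big|\le10\varepsilon_1+o(1),\tag{5}$$

where

$$\mathcal B(t,x)=\sum_kt_k\Big[\Big(\sum_jt_j\Big)^LG_k(1,x)-G_k(t_k,x)\Big].$$

The $k$th summand is the share of network $k$. As a function of $(t,x)$, it is known to that network.

### 4.3 Expressivity

A *pattern* is a tuple $n=(n_1,\dots,n_r)$ of positive integers with $r\ge1$ and $|n|=n_1+\dots+n_r\le L$. There are fewer than $2^L$ patterns. Define

$$E_{n,k}(t)=\sum_{k_1,\dots,k_r}t_{k_1}^{n_1}\cdots t_{k_r}^{n_r},$$

where the sum is over ordered tuples of distinct elements of $[K]\setminus\{k\}$.

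**Lemma 4.** *There is a finite family of univariate polynomials $A_{n,p,q}$, depending only on $L,K,R,\varepsilon$, with the following property. The family is indexed by patterns $n$ and integers $p,q\ge0$ such that $p+q\ge2$ and $p+q+|n|-1$ is even. For any $K$ sketches, put*

$$Q_n(t,x)=\sum_kE_{n,k}(t)\sum_{i,p,q}c_{k,i}\,A_{n,p,q}(\rho_{k,i})\;t_k^{p+q}\,H_{L-1}(t_k,\langle x,x_{k,i}\rangle)^q.$$

*Then $|\mathcal B(t,x)-\sum_nQ_n(t,x)|\le\varepsilon_1$ for all $\lambda\in\Delta_K$ and $x\in\mathcal X$.*

The proof, in Appendix D, approximates functions of only three real variables. This is why its constants do not depend on $d$.

### 4.4 Sorting

We now define the ordering rule. For $r\ge1$, let

$$\Gamma_r=\{e\in\{\pm1\}^{r+1}:e_0e_1\cdots e_r=1\},$$

a group of size $2^r$ under coordinatewise multiplication. Put $M=\lceil\sqrt\gamma\,m\rceil$, and define $\eta_r>0$ by

$$2^rM\eta_r^{r+1}=\gamma m/\sqrt2.\tag{6}$$

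Then $\eta_r=o(1)$ for $r\le L$. For each pattern $n$ of length $r$, reserve $M$ *cells*. A cell is a set of $2^r$ positions in the last hidden layer, labelled by $\Gamma_r$. All cells are disjoint, and they are the same for every run. They occupy at most $4^LM\le m$ positions.

Consider a run with sketch $(c_i,\rho_i,x_i)_{i\le T}$. Write $\xi=(a,u)$ for the *initial* output weight and incoming weight vector of a neuron in its last hidden layer, and put

$$Y_0=\sqrt{\pi/m}\,\langle\mathbf 1,u\rangle,\qquad Y_i=\langle h^{L-1}(x_i;\theta_0),u\rangle.$$

Colons will denote Wick products, and $\mu_q$ will denote the $q$th derivative at zero of $b\mapsto\mathbb E\,\sigma(\zeta+b)$ (Appendix A). In a cell of pattern $n$, the neuron receives the scores

$$\psi_0=\sum_{i,p,q}\frac{c_iA_{n,p,q}(\rho_i)}{\mu_{p+q+|n|-1}}\,{:}Y_0^pY_i^q{:}\,,\qquad\psi_1=a\,{:}Y_0^{n_1-1}{:}\,,\qquad\psi_\alpha={:}Y_0^{n_\alpha}{:}\quad(2\le\alpha\le r).$$

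Only $\psi_0$ depends on what the network has learned. The other scores let it take part in repairing the shares of other networks. Let $\hat\psi_\alpha$ be $\psi_\alpha$ clipped to $[-\eta_r^{-1/2},\eta_r^{-1/2}]$.

**The rule.** In each cell, with neurons $(\xi_e)_{e\in\Gamma_r}$, use a fresh uniform random number to draw $\tau\in\Gamma_r$ with probability

$$2^{-r}\Big(1+\eta_r\sum_{e\in\Gamma_r}\sum_{\alpha=0}^re_\alpha\hat\psi_\alpha(\xi_{\tau e})\Big).\tag{7}$$

Then move the neuron at position $\tau e$ to position $e$, for every $e$.

The numbers (7) are positive because $\eta_r$ is small, and they sum to one because $\sum_ee_\alpha=0$. The next two lemmas achieve Goal #2.

Fix a grid point and put $z=h^{L-1}(x;\bar\theta_0)$. If the $K$ runs place neurons $(a^k,u^k)$ at some position, the *initial output* of that position is

$$\Psi=\Big(\sum_kt_ka^k\Big)\,\sigma\Big(\sum_kt_k\langle u^k,z\rangle\Big).$$

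**Lemma 5.** *Run the rule with $K$ deterministic sketches. Condition on the first $L-1$ layers of all initializations, and suppose that (3) holds at layer $L-1$ for all pairs among $\bar\theta_0,\theta_{1,0},\dots,\theta_{K,0}$ (equal pairs included) and all inputs in $\mathcal X_0$. The expected total initial output of a cell of pattern $n$ is zero before sorting. After sorting it is*

$$2^r\eta_r^{r+1}\big(Q_n(t,x)+o(1)\big).$$

**Lemma 6.** *Run the rule with the sketches of Lemma 3. The following is likely. If all $K$ runs are $R$-bounded, then at every grid point*

$$f\Big(x;\sum_k\lambda_k\tilde\theta_k\Big)-f\Big(x;\sum_k\lambda_k\theta_k\Big)=\nu^{L+1}\sum_nQ_n(t,x)+o(1).$$

These lemmas are proved in Appendix E. Appendix F combines them with (5) and Lemma 4.

## 5 Conclusion

We showed that deep networks with small feature learning strength can order their neurons independently so that weight averaging reproduces ensembling. This gives strong linear connectivity for exponentially many runs, at width linear in the input dimension. The first $L-1$ layers are never permuted, so connectivity modulo permutation need not indicate that different networks contain corresponding neurons.

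It would be interesting to find the best dependence on $\varepsilon$ and $K$, and to learn whether sorting can remove the barrier that remains after weight matching in networks with strong feature learning.

## A Gaussian Estimates: Technical Background

### A.1 Standard Facts

We use two concentration inequalities from [18]. An $m_1\times m_2$ standard Gaussian matrix has operator norm at most $\sqrt{m_1}+\sqrt{m_2}+u$ with probability at least $1-e^{-u^2/2}$. By Bernstein's inequality, a sum of at most $N$ independent variables of bounded sub-exponential norm, where $N\ge\Lambda$, is within $O(\sqrt{N\Lambda})$ of its mean with probability at least $1-2e^{-\Lambda}$.

The arc-cosine formulas [8] give $\kappa_0(s)=1-\arccos(s)/\pi$ and $\kappa_1'=\kappa_0$. Thus $\kappa_0$ is $\tfrac12$-Hölder, and $\kappa_1$ is 1-Lipschitz and strictly increasing.

For centered jointly Gaussian variables $Z_1,\dots,Z_q$, put $Z_b=\sum_ib_iZ_i$. Their Wick product [13] is

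$${:}Z_1\cdots Z_q{:}\;=\;\partial_{b_1}\cdots\partial_{b_q}\exp\big(Z_b-\tfrac12\operatorname{Var}Z_b\big)\Big|_{b=0}.$$

It is a polynomial in the $Z_i$ and their covariances, and it has mean zero if $q\ge1$. Wick products of independent families multiply to the Wick product of their union.

Let $\zeta$ be standard and jointly Gaussian with the $Z_i$. Tilting by the exponential above shifts $\zeta$ by $\operatorname{Cov}(Z_b,\zeta)$. Differentiating in $b$ gives

$$\mathbb E\big[\sigma(\zeta)\,{:}Z_1\cdots Z_q{:}\big]=\mu_q\prod_i\operatorname{Cov}(Z_i,\zeta).\tag{8}$$

The second derivative of $b\mapsto\mathbb E\,\sigma(\zeta+b)$ is the Gaussian density. Hence $\mu_q\ne0$ for every even $q\ge2$.

### A.2 Norm Bounds

Let $y^l=W^lh^{l-1}$, and let $\mathsf D^l$ be the diagonal matrix with entries $\sigma'(y^l_j)$. Backpropagation reads

$$b^L=\mathbf a,\qquad g^l=\sqrt{2/m}\;\mathsf D^lb^l,\qquad b^{l-1}=(W^l)^Tg^l,\qquad\nabla_{W^l}F=g^l(h^{l-1})^T,\qquad\nabla_{\mathbf a}F=h^L.$$

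Also, $F(x;c\theta)=c^{L+1}F(x;\theta)$ for $c>0$.

Call $\theta$ *tame* if the following quantities are at most $4\sqrt m$: the norm $\|\mathbf a\|$, the norms $\|W^l\|_{op}$ for $l\ge2$, the supremum of $\|W^1x\|$ over $\mathcal X$, and, when $D=d$, the norm $\|W^1\|_{op}$. We may assume $D\le m/4$. Then, with probability at least $1-Ce^{-m/4}$, every $\theta$ within distance $\sqrt m$ of $\theta_0$ is tame. When $D<d$, this uses a union bound over the at most $e^D$ inputs.

Tameness is preserved by neuron permutations and convex combinations. For tame $\theta$ and $x\in\mathcal X$, induction over the layers bounds $\|h^l\|$, $\|g^l\|$ and $\|\nabla F\|$ by a constant $C_L$ depending only on $L$. The same induction shows that, for tame $\theta_1,\dots,\theta_K$, the function $f(x;\sum_k\lambda_k\theta_k)$ is bounded by $C/\gamma$ and is $(C/\gamma)$-Lipschitz in $\lambda$. When $D=d$, it is also $(C/\gamma)$-Lipschitz in $x$.

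## B Coupling Proofs

Each estimate in this appendix fails with probability at most $Ce^{-\Lambda}$. We repeatedly use $\Lambda\le\gamma^2m$, and we work on the event that $\|\mathbf a\|$ and $\|W^l\|_{op}$, $l\ge2$, are at most $3\sqrt m$ in both networks.

### B.1 Proof of Lemma 1

Primes denote quantities of the network $\theta'$ at $x'$.

**Forward pass.** Given the earlier layers, the pairs $(y^l_j,y'^{\,l}_j)$ are i.i.d. centered Gaussians. Their variances are $\|h^{l-1}\|^2$ and $\|h'^{\,l-1}\|^2$, and their covariance is $\rho\langle h^{l-1},h'^{\,l-1}\rangle$. By Bernstein's inequality and the Lipschitz property of $\kappa_1$, induction shows that both norms at layer $l$ are $1+O(\gamma)$ and that $\langle h^l,h'^{\,l}\rangle=H_l+O(\gamma)$. Since $\mathbb E\,\sigma(\zeta)=(2\pi)^{-1/2}$, the second estimate of (3) follows in the same way. The Hölder property of $\kappa_0$ also gives

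$$\frac2m\operatorname{Tr}(\mathsf D^l\mathsf D'^{\,l})=\kappa_0(\rho H_{l-1})+O(\sqrt\gamma).\tag{9}$$

**Backward pass.** The output weights are independent of the gates. Hence (9) and Bernstein's inequality give $\langle g^L,g'^{\,L}\rangle=\rho\kappa_0(\rho H_{L-1})+O(\sqrt\gamma)$.

Fix $2\le l\le L$. Write $W^l=ZJ$ and $W'^{\,l}=ZJ'$, where $Z\in\mathbb R^{m\times2m}$ is standard Gaussian, $J=(I,\ 0)^T$ and $J'=(\rho I,\ \sqrt{1-\rho^2}\,I)^T$. Let $\Pi$ project onto the span of $Jh^{l-1}$ and $J'h'^{\,l-1}$. Take an independent copy $Z^*$ of $Z$, and put $\hat Z=Z^*\Pi+Z(I-\Pi)$.

The matrix $\hat Z$ is standard Gaussian and independent of the $\sigma$-field $\mathcal F$ generated by $Z\Pi$ and the other layers of both networks. The vectors $g^l,g'^{\,l}$ and all gates are $\mathcal F$-measurable. We have

$$b^{l-1}=J^T\hat Z^Tg^l+J^T\Pi(Z-Z^*)^Tg^l,\tag{10}$$

and likewise for the primed network.

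The second term of (10) has norm $O(\sqrt\Lambda)$. To see this, write $g^l=B\mathbf a$, where $B$ depends only on the hidden weights and $\|B\|_{op}=O(m^{-1/2})$. Let $w$ be one of the at most two vectors in an orthonormal basis of the range of $\Pi$. We have $\|(Z-Z^*)w\|=O(\sqrt m)$. Thus, given $Z^*$ and all hidden weights, $\langle(Z-Z^*)w,B\mathbf a\rangle$ is a centered Gaussian of variance $O(1)$.

Given $\mathcal F$, the coordinates of the first terms in (10) for the two networks form i.i.d. Gaussian pairs. They have bounded variances and covariance $\rho\langle g^l,g'^{\,l}\rangle$. Bernstein's inequality, (9) and Cauchy–Schwarz now give

$$\langle g^{l-1},g'^{\,l-1}\rangle=\rho\,\kappa_0(\rho H_{l-2})\,\langle g^l,g'^{\,l}\rangle+O(\sqrt\gamma).$$

Substituting into

$$\langle\nabla F,\nabla F'\rangle=\langle h^L,h'^{\,L}\rangle+\sum_l\langle g^l,g'^{\,l}\rangle\langle h^{l-1},h'^{\,l-1}\rangle$$

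proves (4). ∎

We record one more consequence of (10). Each $b^l$ is within $O(\sqrt\Lambda)$ of a vector whose coordinates are conditionally i.i.d. centered Gaussians of bounded variance. There are at most $(e/\sqrt\gamma)^{\sqrt\gamma m}$ subsets of $[m]$ of size at most $\sqrt\gamma\,m$. A union bound over them gives

$$\max_{|U|\le\sqrt\gamma m}\|b^l_U\|\le C\sqrt{\sqrt\gamma\,m\log(1/\gamma)+\Lambda}\le C\gamma^{1/5}\sqrt m.\tag{11}$$

### B.2 Proof of Lemma 2

Given the hidden layers, $F(x;\theta)$ is a centered Gaussian of variance $\|h^L\|^2\le4$. Thus $|F|\le3\sqrt\Lambda$, which is the bound $|f|\le3\varepsilon_1$.

Let hats denote quantities at $\theta+\gamma\sqrt m\,v$. We have

$$\|\hat y^l-y^l\|\le C\gamma\sqrt m\,\|\hat h^{l-1}\|+3\sqrt m\,\|\hat h^{l-1}-h^{l-1}\|,$$

where the last term is absent for $l=1$. Induction gives $\|\hat y^l-y^l\|=O(\gamma\sqrt m)$ and $\|\hat h^l-h^l\|=O(\gamma)$.

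Gate $j$ can change only if $|y^l_j|\le\gamma^{2/3}$ or $|\hat y^l_j-y^l_j|>\gamma^{2/3}$. The first condition holds for $O(\gamma^{2/3}m)$ indices, by Bernstein's inequality and the bounded Gaussian density. This event does not depend on $v$. The second condition holds for $O(\gamma^{2/3}m)$ indices, by the norm bound just proved. So at most $\sqrt\gamma\,m$ gates change in each layer, and (11) gives

$$\|\hat g^l-g^l\|\le\sqrt{2/m}\,\|\hat b^l-b^l\|+C\gamma^{1/5}.$$

Moreover, $\|\hat b^L-b^L\|=O(\gamma\sqrt m)$, and for $l\ge2$,

$$\|\hat b^{l-1}-b^{l-1}\|\le4\sqrt m\,\|\hat g^l-g^l\|+C\gamma\sqrt m.$$

Backward induction yields $\|\hat g^l-g^l\|=O(\gamma^{1/5})$. Therefore $\nabla F$ changes by $O(\gamma^{1/5})$ throughout the ball under consideration.

Along a segment in parameter space, $F$ is continuous and piecewise polynomial. Backpropagation gives its derivative at all but finitely many points, since a preactivation that vanishes on an interval also has zero derivative there. Integrating along the segment from $\theta$ to $\theta+\gamma\sqrt m\,v$ completes the proof. ∎

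## C Compression Proof

*Proof of Lemma 3.* For $(\rho,x)\in\mathcal P$ and a parameter vector $\theta'$, define

$$\varphi_{\theta'}(\rho,x)=\nabla F\big(x;\rho\theta_0+\sqrt{1-\rho^2}\,\theta'\big).$$

Given the outcome of a run, put $v=(\theta-\theta_0)/(\gamma\sqrt m)$. Assign to it the sketch that minimizes

$$\mathbb P_{\theta'}\Big(\max_{(\rho,x)\in\mathcal P}\big|\langle\varphi_{\theta'}(\rho,x),v\rangle-G(\rho,x)\big|>2\varepsilon_1\Big),\tag{12}$$

where $\theta'$ is an independent standard Gaussian and ties are broken in a fixed order. There are finitely many sketches, so this assignment is measurable. We claim that, outside a set of initializations of probability $e^{-\Lambda/4}$, the minimum is at most $(T+1)e^{-\Lambda/8}$ for every $\|v\|\le R$.

**Typical partners.** Call a pair $(\theta',\theta'')$ *regular* if, for all $(\rho,x),(\rho',x')\in\mathcal P$,

$$\|\varphi_{\theta'}(\rho,x)\|^2\le L+2,\qquad\big|\langle\varphi_{\theta'}(\rho,x),\varphi_{\theta''}(\rho',x')\rangle-\Theta(\rho\rho',\langle x,x'\rangle)\big|\le C\sqrt\gamma.$$

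For independent standard Gaussians $\theta_0,\theta',\theta''$, Lemma 1 shows that regularity fails with probability at most $C|\mathcal P|^2e^{-\Lambda}\le e^{-\Lambda/2}$. By Markov's inequality, outside a set of $\theta_0$ of probability $e^{-\Lambda/4}$, the conditional failure probability is at most $e^{-\Lambda/4}$. Fix such a $\theta_0$.

Call $\theta'$ *typical* if $(\theta',\theta'')$ is regular with probability at least $1-e^{-\Lambda/8}$ over $\theta''$. By Markov's inequality again, $\theta'$ is typical with probability at least $1-e^{-\Lambda/8}$. Every typical $\theta'$ satisfies the norm bound in the definition of regularity.

**Constructing a sketch.** Let $\Phi$ be the set of all $\varphi_{\theta'}(\rho,x)$ with $\theta'$ typical and $(\rho,x)\in\mathcal P$. Start from $w=0$. While some $\varphi\in\Phi$ has $|\langle\varphi,v-w\rangle|>\varepsilon_1$, add $\pm\varepsilon_1\varphi/(L+2)$ to $w$, with the sign of this inner product. Each step decreases $\|v-w\|^2$ by at least $\varepsilon_1^2/(L+2)$. The process therefore stops within $T$ steps, at a vector

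$$w=\sum_ic_i\varphi_{\theta'_i}(\rho_i,x_i).$$

Padding with zero coefficients gives a sketch.

With probability at least $1-(T+1)e^{-\Lambda/8}$, a fresh $\theta''$ is typical and all pairs $(\theta'_i,\theta'')$ are regular. In that case $\langle\varphi_{\theta''}(\rho,x),v\rangle$ is within $\varepsilon_1$ of $\langle\varphi_{\theta''}(\rho,x),w\rangle$. The latter is within $CT\sqrt\gamma\le\varepsilon_1$ of $G(\rho,x)$. This proves the claim.

**Averages of $K$ runs.** Fix a grid point. Since $\|\sum_kt_kv_k\|\le\sqrt KR$, homogeneity and Lemma 2 give

$$f\Big(x;\sum_k\lambda_k\theta_k\Big)=\nu^{L+1}\Big(f(x;\bar\theta_0)+\sum_kt_k\langle\nabla F(x;\bar\theta_0),v_k\rangle+o(1)\Big),$$

with $|f(x;\bar\theta_0)|\le3\varepsilon_1$. For each $k$, we can write $\bar\theta_0=t_k\theta_{k,0}+\sqrt{1-t_k^2}\,\theta'$, where $\theta'$ is standard Gaussian and independent of run $k$. By the claim, it is likely that the $k$th inner product is within $2\varepsilon_1$ of $G_k(t_k,x)$ whenever run $k$ is $R$-bounded. Finally, $\nu^{L+1}\sum_kt_k\le1$. A union bound over $k$ and the grid completes the proof. ∎

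## D Expressivity Proof

*Proof of Lemma 4.* The function $\mathcal B$ is a combination of $KT$ terms, with coefficients of absolute value at most one, each of the form

$$t_k\Big[\Big(\sum_jt_j\Big)^L\Theta(\rho,s)-\Theta(t_k\rho,s)\Big].\tag{13}$$

It suffices to approximate (13) uniformly to accuracy $\varepsilon_1/(KT)$.

By the multinomial theorem, there are constants $C_n$ with

$$\Big(\sum_jt_j\Big)^L=t_k^L+\sum_nC_n\,t_k^{L-|n|}E_{n,k}(t).$$

Thus (13) equals

$$\sum_nE_{n,k}(t)\,C_nt_k^{L+1-|n|}\Theta(\rho,s)+B_*(t_k,s,\rho),\qquad B_*(u,s,\rho)=u\big[u^L\Theta(\rho,s)-\Theta(u\rho,s)\big].$$

The function $B_*$ is continuous and vanishes at $u=0$ and at $u=1$. It is therefore the uniform limit, as $\delta\to0$, of $(1-u^2)B_*/\max(1-u^2,\delta)$. Also $1-t_k^2=E_{(2),k}(t)$, and $(2)$ is a pattern because $L\ge2$. So (13) is uniformly approximated by expressions

$$\sum_nE_{n,k}(t)\,B_n(t_k,s,\rho),$$

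in which each $B_n$ is continuous and vanishes at $u=0$. In other words, $B_n\in C_0(\Omega)$ for $\Omega=(0,1]\times[-1,1]\times[0,1]$.

Consider the span of the functions

$$\rho^j\,u^{p+q}\,H_{L-1}(u,s)^q,\qquad j,p,q\ge0,\quad p+q\ge2\text{ even}.$$

This is a subalgebra of $C_0(\Omega)$, and it contains the nowhere vanishing function $u^2$. It also separates points. Indeed, $u^2$ determines $u$, then $\rho u^2$ determines $\rho$, and $u^2H_{L-1}(u,s)$ determines $s$ because $\kappa_1$ is strictly increasing. By the Stone–Weierstrass theorem, the algebra is dense in $C_0(\Omega)$.

Multiplying the algebra by $u$ gives another dense subspace, since $uC_0(\Omega)$ contains all continuous functions of compact support. We may thus require $p+q$ to be odd instead. Approximate each $B_n$ using the parity that makes $p+q+|n|-1$ even. Since $0\le E_{n,k}\le K^L$, this proves the lemma. ∎

## E Sorting Proofs

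### E.1 Proof of Lemma 5

Write $\eta=\eta_r$. Before sorting, the neurons are independent standard Gaussian vectors. In particular $\mathbb E\Psi=0$. All expectations below refer to this Gaussian law, and a superscript $k$ indicates a score of run $k$.

**The law after sorting.** Each shift $\tau$ preserves the Gaussian law of a cell. Summing (7) over $\tau$, we find that the sorted cell of run $k$ has density

$$1+\eta\sum_e\sum_\alpha e_\alpha\hat\psi^k_\alpha(\xi_e)$$

with respect to that law. Since $\sum_ee_\alpha=0$, we may replace $\hat\psi^k_\alpha$ by $\bar\psi^k_\alpha=\hat\psi^k_\alpha-\mathbb E\hat\psi^k_\alpha$. The neuron at position $e$ then has marginal density $1+\eta\sum_\alpha e_\alpha\bar\psi^k_\alpha$. By independence of the runs, the expected total output is

$$\sum_{e\in\Gamma_r}\mathbb E\Big[\Psi\prod_{k=1}^K\Big(1+\eta\sum_{\alpha=0}^re_\alpha\bar\psi^k_\alpha\Big)\Big].\tag{14}$$

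**Cancelling the low orders.** Expand the product in (14), and consider a term in which score $\alpha$ is chosen $N_\alpha$ times. The sum $\sum_{e\in\Gamma_r}\prod_\alpha e_\alpha^{N_\alpha}$ equals $2^r$ if all the $N_\alpha$ have the same parity, and is zero otherwise.

Negating all output weights negates $\Psi$ and every $\bar\psi^k_1$, and it fixes the other scores. So the expectation of the term vanishes unless $N_1$ is odd. In every surviving term, all the $N_\alpha$ are therefore odd. Either each score appears exactly once, or the term carries a factor $\eta^{r+3}$ or smaller.

The unclipped scores are centered polynomials of bounded degree and bounded coefficients in Gaussians of bounded variance. Their moments of each fixed order are $O(1)$, as are those of $\Psi$. Moreover, $|\psi_\alpha-\hat\psi_\alpha|\le\eta^{1/2}\psi_\alpha^2$. By Hölder's inequality, (14) equals

$$2^r\eta^{r+1}\Big(\sum_{k,k_1,\dots,k_r\text{ distinct}}\mathbb E\big[\Psi\,\psi^k_0\psi^{k_1}_1\cdots\psi^{k_r}_r\big]+O(\eta^{1/2})\Big).\tag{15}$$

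**The surviving order.** Let $\zeta=\sum_kt_k\langle u^k,z\rangle/\|z\|$, a standard Gaussian. By (3), $\|z\|=1+o(1)$ and

$$\operatorname{Cov}(Y^k_0,\zeta)=t_k+o(1),\qquad\operatorname{Cov}(Y^k_i,\zeta)=t_kH_{L-1}(t_k,\langle x,x_{k,i}\rangle)+o(1).$$

In a summand of (15), integrating the output weights gives the factor $t_{k_1}$. The remaining Wick products belong to independent runs, so they combine into a single Wick product of degree $p+q+|n|-1$. Apply (8). Its coefficient $\mu_{p+q+|n|-1}$ cancels the denominator in $\psi_0$, and the summand becomes

$$t_{k_1}^{n_1}\cdots t_{k_r}^{n_r}\sum_{i,p,q}c_{k,i}A_{n,p,q}(\rho_{k,i})\,t_k^{p+q}H_{L-1}(t_k,\langle x,x_{k,i}\rangle)^q+o(1).$$

Summing over $k,k_1,\dots,k_r$ gives $Q_n(t,x)+o(1)$. ∎

### E.2 Proof of Lemma 6

Let $I$ be the set of reserved positions, so that $|I|=O(M)$. Sorting affects only these positions. By homogeneity, each position contributes to $f$ with the factor $\nu^{L+1}\sqrt2/(\gamma m)$.

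**Initial weights.** Fix a grid point and $K$ deterministic sketches. By Lemma 1, the hypothesis of Lemma 5 is likely. Condition on lower layers that satisfy it.

The changes in initial output caused by sorting are independent across cells. For any arrangement of a cell, its total initial output is bounded in absolute value by

$$2^r\Big(\sum_{k,e}|a^k_e|\Big)\Big(\sum_{k,e}|\langle u^k_e,z\rangle|\Big).$$

This bound is invariant under sorting and has sub-exponential norm $O(1)$. By Lemma 5, Bernstein's inequality and (6), with probability at least $1-Ce^{-\Lambda}$,

$$\frac{\sqrt2}{\gamma m}\sum_{j\in I}\big(\Psi_j^{\mathrm{after}}-\Psi_j^{\mathrm{before}}\big)=\sum_nQ_n(t,x)+o(1)+O\Big(\frac{\sqrt{M\Lambda}}{\gamma m}\Big).\tag{16}$$

The last term is $O(\gamma^{1/4})$.

The actual sketches depend on the initial weights. To account for this, use the same private random numbers for every possible sketch, and take a union bound over all $K$-tuples of sketches and all grid points. There are at most $\gamma^{-CD}$ choices. It is thus likely that (16) holds for all of them, and hence for the actual sketches.

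**Trained weights.** Consider either arrangement, before or after sorting. Let $\bar a,\bar y\in\mathbb R^m$ be the output weights and last preactivations of the $t$-weighted sum of the initializations in that arrangement. Let $\hat a,\hat y$ be the corresponding vectors for the trained weights.

By Lemma 2, training changes $z$ by $O(\gamma)$. Together with $R$-boundedness and $\|W^L_{k,0}\|_{op}\le3\sqrt m$, this gives

$$\|\hat a-\bar a\|+\|\hat y-\bar y\|=O(\gamma\sqrt m).$$

The vector $z$ is independent of the last-layer initializations. So it is likely that the restrictions of all $\mathbf a_{k,0}$ and $W^L_{k,0}z$ to the fixed set $I$ have norm $O(\sqrt M)$. Sorting preserves $I$, and hence $\|\bar a_I\|+\|\bar y_I\|=O(\sqrt M)$. By Cauchy–Schwarz,

$$\frac{\sqrt2}{\gamma m}\sum_{j\in I}\big|\hat a_j\sigma(\hat y_j)-\bar a_j\sigma(\bar y_j)\big|\le\frac C{\gamma m}\big(\sqrt M\,\gamma\sqrt m+\gamma^2m\big)=O(\gamma^{1/4}).$$

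Thus (16) also holds with the trained weights, at every grid point. Multiplying by $\nu^{L+1}$ completes the proof. ∎

## F Proof of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Use the rule of Section 4.4 with the sketches of Lemma 3. Work on the events of Lemmas 3 and 6 and Appendix A.2, and suppose that all runs are $R$-bounded. By (5) and Lemmas 4 and 6, the difference in (2) is at most $11\varepsilon_1+o(1)$ at every grid point.

Since $R\gamma\le1$, all $\theta_k$ and $\tilde\theta_k$ are tame. Every pair $(\lambda,x)$ is within $O(\gamma^2)$ of a grid point, with the same $x$ when $D<d$. By Appendix A.2, passing to that grid point changes the difference by $O(\gamma)$. For sufficiently small $\gamma_0$, the total error is at most $12\varepsilon_1=\varepsilon$.

The failure probability is at most $\gamma^{-CD}e^{-\Lambda/8}$, where $C$ does not depend on $C_0$. For sufficiently large $C_0$, this is at most $e^{-\Lambda/16}$. We may therefore take $c_0=\varepsilon_1^2/16$. ∎

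*Proof of Corollary 1.* Put $R=C_LS$, and assume $R\gamma\le1$. At a tame iterate, step $j$ of (1) has length at most $\delta_jC_L\gamma\sqrt m$. By induction and Appendix A.2, each run is therefore $R$-bounded with probability at least $1-Ce^{-m/4}$.

Apply Theorem 1 to every set of $K$ runs. The permutation of a run is the same in every set that contains it. With $c_1=c_0/(K+2)$, the total failure probability is at most

$$N^Ke^{-c_0\gamma^2m}+CNe^{-m/4}\le e^{-c_1\gamma^2m}.$$

On the remaining event, (2), the Lipschitz property and convexity give

$$\ell\Big(y,f\Big(x;\sum_k\lambda_k\tilde\theta_k\Big)\Big)\le\sum_k\lambda_k\,\ell(y,f(x;\theta_k))+\varepsilon$$

for every $x\in\mathcal X$, every $y$, and every $\lambda$ with at most $K$ nonzero entries. Taking expectations proves the corollary. ∎
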